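# Certainty Equivalence Attains the Optimal Worst-Case Exponent in the Distance to Unstabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mania, Tu and Recht proved that the suboptimality of certainty equivalent control is quadratic in the model error $\varepsilon$, with a constant and a range of validity that depend on the system. We determine how far both can be improved for systems of any dimension whose matrices have norm at most $\Gamma>1$ and whose distance from every complex unstabilizable system is at least $\delta$. Cost matrices and noise covariances are identities. Let $h=2\Gamma^2\log\Gamma-\Gamma^2+1$. For the Linear Quadratic Regulator (LQR), the relative suboptimality is at most $E\varepsilon^2$ whenever $E\varepsilon^2\le1$, where $E=\exp((h+o(1))/\delta^2)$ as $\delta\to0$. An explicit example shows that no linear time-invariant design can lower $h$, either in the bound or in its range. For Linear Quadratic Gaussian (LQG) control with a state cost, strictly causal controllers and the same margin for detectability, the optimal exponent is exactly $2h$.

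## 1 Introduction

A controller designed for an estimated model is useful only if the estimate is accurate enough. Mania, Tu and Recht [1] showed that the certainty equivalent controller, which is optimal for the estimate, has excess cost $O(\varepsilon^2)$ once the error $\varepsilon$ is small. Their constants involve the Riccati solution, transient growth and quantitative controllability. They explain that the constants in the underlying Riccati perturbation bound cannot be universal, because a system may lie arbitrarily close to an unstabilizable one.

We ask what can be guaranteed once this obstruction is removed. Suppose the system matrices have norm at most $\Gamma$, and every unstabilizable system is at least $\delta$ away. One might hope that an error polynomial in $\delta$ is then tolerable. One might also fear that no guarantee is independent of the dimension. For $\Gamma>1$ neither is true, and the answer is governed by

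$$h=h(\Gamma):=\int_1^{\Gamma^2}\log t\,dt=2\Gamma^2\log\Gamma-\Gamma^2+1 .$$

For identity costs and noise covariances, fixed $\Gamma>1$ and $\delta\to0$, the worst case over all dimensions is as follows.

| | LQR | LQG |
|---|---|---|
| Largest error that guarantees stability | $e^{-(h/2+o(1))/\delta^2}$ | $e^{-(h+o(1))/\delta^2}$ |
| Coefficient of $\varepsilon^2$ in the relative suboptimality | $e^{(h+o(1))/\delta^2}$ | $e^{(2h+o(1))/\delta^2}$ |

Certainty equivalence achieves each entry, and no linear time-invariant design improves its exponent. The LQG column assumes a state cost, strictly causal controllers, and distance $\delta$ from undetectability as well.

Section 2 treats LQR and shows that $h$ also governs the number of samples needed to learn a stabilizing gain. Section 3 treats LQG. Both upper bounds rest on a dimension-free estimate of the Riccati solution, proved in Section 4. Section 5 discusses earlier work, and Section 6 lists open questions.

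## 2 Main Results for the Linear Quadratic Regulator

Consider real dynamics $x_{t+1}=Ax_t+Bu_t+w_t$ with $n$ states, $d$ inputs and i.i.d. noise $w_t\sim\mathcal N(0,I)$. Write $\Theta=[A\ \ B]$. The cost is the long-run average of $\mathbb E(\|x_t\|^2+\|u_t\|^2)$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

A *controller* $\mathcal K$ is a real, causal, finite-dimensional linear time-invariant map from $x$ to $u$. It *stabilizes* $\Theta$ if the closed-loop state matrix has spectral radius below one. In that case its cost is $J(\Theta,\mathcal K)=\|\Phi\|_2^2$, where $\Phi$ is the closed-loop map from the noise to $(x,u)$. Otherwise we set $J=\infty$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $\mathcal H_2$ and $\mathcal H_\infty$ norms.

For a stabilizable system the optimal controller is $u=Kx$, where

$$K=-(I+B^\top PB)^{-1}B^\top PA,\qquad P=I+A^\top P(A+BK),\qquad P\succeq I. \tag{1}$$

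The true system is $\Theta_\star$, with optimal cost $J_\star$. The certainty equivalent controller is the optimal controller of an estimate $\widehat\Theta$, and $\widehat J$ is its cost on $\Theta_\star$.

Let $\mathcal C(\Gamma,\delta)$ be the class of systems, of all dimensions, with $\|A\|,\|B\|\le\Gamma$ and

$$\|(zI-A^\top)\xi\|^2+\|B^\top\xi\|^2\ge\delta^2\|\xi\|^2\qquad\text{for all }|z|\ge1,\ \xi\in\mathbb C^n. \tag{2}$$

Condition (2) says that $\sigma_{\min}([zI-A\ \ B])\ge\delta$ for $|z|\ge1$. By Eising's argument [2], this means that every complex unstabilizable pair is at least $\delta$ away. A perturbation of $\Theta$ of norm $\varepsilon$ lowers this margin by at most $\varepsilon$.

Below, $\delta$ is always sufficiently small in terms of $\Gamma$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\Gamma$. In the upper bounds they are uniform over bounded sets of $\Gamma\ge1$. Our remainder term is

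$$\omega:=(\Gamma-1)\,\delta^{-1}\sqrt{\log(1/\delta)}+\log(1/\delta)=o(\delta^{-2}).$$

**Theorem 1.** *Fix $\Gamma\ge1$. There is a number $E_1=\exp(h/\delta^2+O(\omega))$, depending only on $\Gamma$ and $\delta$, with the following property. If $\Theta_\star\in\mathcal C(\Gamma,\delta)$, $\|\widehat\Theta-\Theta_\star\|\le\varepsilon$ and $E_1\varepsilon^2\le1$, then the certainty equivalent controller exists, stabilizes $\Theta_\star$, and satisfies*

$$\widehat J-J_\star\le E_1\varepsilon^2J_\star .$$

**Theorem 2.** *Fix $\Gamma>1$. There is a single-input system $\widehat\Theta$ with at most $\Gamma^2/\delta^2$ states such that every system within $\delta^3$ of it belongs to $\mathcal C(\Gamma,\delta)$. Moreover, for every controller $\mathcal K$ and every $\varepsilon\in(0,\delta^3]$:*

*(a) some $\Theta_\star$ within $\varepsilon$ of $\widehat\Theta$ satisfies*

$$J(\Theta_\star,\mathcal K)-J_\star\ge c\,\delta^4e^{h/\delta^2}\varepsilon^2J_\star;$$

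*(b) if $\varepsilon\ge Ce^{-h/(2\delta^2)}$, then some $\Theta_\star$ within $\varepsilon$ of $\widehat\Theta$ is not stabilized by $\mathcal K$.*

The controller in Theorem 2 may have any order and may be designed with knowledge of $\widehat\Theta,\varepsilon,\Gamma$ and $\delta$. The two theorems exhibit a transition at $\Gamma=1$.

**Case: $\Gamma=1$.** Here $h=0$ and $\omega=\log(1/\delta)$, so $E_1$ is polynomial in $1/\delta$.

**Case: $\Gamma>1$.** Here $h>0$, with $h\sim2(\Gamma-1)^2$ as $\Gamma\downarrow1$. Any fixed excess of the norm bound over one therefore makes exponential accuracy necessary in the worst case.

### 2.1 Comparison to Theorem 2 of Mania et al.

The bound in [1, Theorem 2] assumes $(\ell,\nu)$-controllability, that is, $\sigma_{\min}([B\ AB\ \cdots\ A^{\ell-1}B])\ge\nu$. It also depends on $\|P\|$, $\|K\|$ and the open- and closed-loop transients. Theorem 1 replaces these quantities by $\Gamma$ and $\delta$.

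The system in Theorem 2 looks harmless by several familiar measures. Its state matrix is nilpotent, its optimal gain is zero, and it is $(n,1)$-controllable. It even satisfies (2) for every complex $z$, so it is at distance at least $\delta$ from uncontrollability. Its difficulty comes from transient growth that feedback cannot prevent.

**End-to-end guarantees.** The same exponent governs learning from data.

**Corollary 1.** *Fix $\Gamma>1$.*

*(a) Let $\Theta_\star\in\mathcal C(\Gamma,\delta)$ and $\zeta\in(0,1]$. Given $T\ge100(n+d)E_1/\zeta$ independent rollouts of length two, least squares followed by certainty equivalence achieves $\widehat J\le(1+\zeta)J_\star$ with probability at least $0.95$. Each rollout uses $x_0=0$, $u_0=0$ and $u_1\sim\mathcal N(0,I)$.*

*(b) Consider a procedure that starts at the zero state and observes $T$ transitions. It may reset the state to zero and choose inputs adaptively, subject to $\mathbb E\sum_t\|u_t\|^2\le T$. Suppose it returns a stabilizing static gain with probability at least $2/3$ on every single-input system in $\mathcal C(\Gamma,\delta)$ with at most $\Gamma^2/\delta^2$ states. Then $T\ge c\,\delta^6e^{h/\delta^2}$.*

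The proof is in Appendix A.

### 2.2 Proof of Theorem 1

We use two standard facts [3]. Both also hold for the strictly causal output feedback problem of Section 3.

- **Youla parametrization.** The closed-loop maps of the controllers that stabilize a given system form an affine set.
- **Small gain.** Suppose $\mathcal K$ stabilizes $\Theta$ with closed-loop map $\Phi$. If $\|\Delta\|\|\Phi\|_\infty<1$, then $\mathcal K$ stabilizes $\Theta+\Delta$.

Changing $\Theta$ to $\Theta+\Delta$ amounts to adding $\Delta(x_t,u_t)$ to the noise. Hence, whenever a controller stabilizes both systems, its closed-loop maps $\Phi$ and $\Phi'$ satisfy

$$\Phi'=\Phi+\Phi\Delta\Phi'. \tag{3}$$

**Lemma 1.** *Let $\widehat\Phi$ be the optimal closed-loop map of $\widehat\Theta$. Suppose $\|\widehat\Theta-\Theta_\star\|\le\varepsilon$ and $\beta:=\varepsilon\|\widehat\Phi\|_\infty\le1/8$. Then the certainty equivalent controller stabilizes $\Theta_\star$, and $\widehat J-J_\star\le22\beta^2J_\star$.*

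*Proof.* Put $\Delta=\Theta_\star-\widehat\Theta$. Stability follows from small gain. Let $\Phi$ be the resulting closed-loop map on $\Theta_\star$. By (3),

$$\varepsilon\|\Phi\|_\infty\le\frac{\beta}{1-\beta}<1,\qquad \|\Phi-\widehat\Phi\|_2\le\beta\|\Phi\|_2,\qquad (I-\widehat\Phi\Delta)(I+\Phi\Delta)=I.$$

Let $\Phi_\star$ be the optimal map of $\Theta_\star$, and put $D=\Phi-\Phi_\star$. Since $\Phi_\star$ has least norm in an affine set containing $\Phi$, it is orthogonal to $D$. Thus $\widehat J-J_\star=\|D\|_2^2=\langle\Phi,D\rangle$.

For real $\tau$, the map $\Phi_\tau=\Phi+\tau D$ is achieved on $\Theta_\star$ by a stabilizing controller. For small $|\tau|$ this controller also stabilizes $\widehat\Theta$, with closed-loop map $(I+\Phi_\tau\Delta)^{-1}\Phi_\tau$. At $\tau=0$ this curve passes through $\widehat\Phi$ with derivative

$$\widehat D=(I-\widehat\Phi\Delta)\,D\,(I-\Delta\widehat\Phi).$$

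Optimality of $\widehat\Phi$ gives $\langle\widehat\Phi,\widehat D\rangle=0$. Therefore

$$\|D\|_2^2=\langle\Phi-\widehat\Phi,D\rangle+\langle\widehat\Phi,D-\widehat D\rangle\le\big[\beta+(1+\beta)(2\beta+\beta^2)\big]\|\Phi\|_2\|D\|_2 .$$

The bracket is at most $4\beta$, so $\|D\|_2^2\le16\beta^2(J_\star+\|D\|_2^2)$. Since $16\beta^2\le1/4$, the claim follows. ∎

With $K$ as in (1), define

$$Z_t=\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^t,\qquad \Psi(A,B)=\sum_{t\ge0}\|Z_t\|.$$

The optimal closed loop has $\mathcal H_\infty$ norm at most $\Psi$. Also $\|P\|\le\Psi^2$, because $P=\sum_tZ_t^\top Z_t$.

Let $S$ be the supremum of $\Psi$ over $\mathcal C(\Gamma+\delta^2,\delta-\delta^2)$. This change of parameters alters $h/\delta^2$ by $O(\omega)$, so Proposition 2 of Section 4 gives

$$S^2\le\exp(h/\delta^2+O(\omega)). \tag{4}$$

Choose $E_1=\exp(h/\delta^2+O(\omega))$ at least as large as $\max\{64S^2,\delta^{-4}\}$. If $E_1\varepsilon^2\le1$, then $\varepsilon\le\delta^2$, and hence $\widehat\Theta\in\mathcal C(\Gamma+\delta^2,\delta-\delta^2)$. In particular, $\widehat\Theta$ is stabilizable and $\beta\le\varepsilon S\le1/8$. Lemma 1 completes the proof. ∎

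### 2.3 Proof of Theorem 2

Our examples are chains of amplifiers. Given gains $a_1,\dots,a_{N-1}\ge1$ and $s\in\mathbb R$, define $A_s\in\mathbb R^{N\times N}$ by

$$A_se_{k+1}=a_ke_k\quad(1\le k<N),\qquad A_se_1=se_N .$$

A disturbance travels from node $N$ toward node $1$, and $s$ is an uncertain link back to the start. Let $\Theta_s$ be a system with state matrix $A_s$, whose other matrices do not depend on $s$. Set

$$G=a_1\cdots a_{N-1},\qquad J^\circ=\sum_{t\ge0}\|A_0^t\|_F^2\le N^2G^2.$$

Call the family *unstoppable* if the following holds for every $s$, every controller and every node $j$. Start at rest and apply the impulse $w_0=e_j$, with no other noise. Then, for $1\le t\le j$, the state $x_t$ agrees with $A_0^{t-1}e_j$ in coordinates $1,\dots,j-t+1$. In words, feedback cannot change the front of the disturbance or any node ahead of it.

**Lemma 2.** *For an unstoppable family, any controller $\mathcal K$ and any $\varepsilon>0$:*

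*(a) $J(\Theta_s,\mathcal K)\ge J^\circ+\varepsilon^2G^4/4$ for some $s\in\{0,\varepsilon\}$;*

*(b) if $\mathcal K$ stabilizes $\Theta_s$ for all $s\in[-\varepsilon,\varepsilon]$, then $\varepsilon\le2/G$.*

*Proof.* When $\mathcal K$ stabilizes $\Theta_s$, let $\varphi_s(\lambda)$ be the closed-loop transfer function from the noise at node $N$ to the state at node $1$. Here $\lambda$ is the unit delay, so $\varphi_s$ is analytic in the unit disk. If $\mathcal K$ stabilizes both $\Theta_0$ and $\Theta_s$, unstoppability and (3) give

$$\varphi_s=G\lambda^N+\text{higher powers},\qquad \varphi_s-\varphi_0=s\varphi_0\varphi_s. \tag{5}$$

(a) We may assume that $\mathcal K$ stabilizes $\Theta_0$ and $\Theta_\varepsilon$. By (5), the coefficients of $\lambda^{2N}$ in $\varphi_\varepsilon$ and $\varphi_0$ differ by exactly $\varepsilon G^2$. One of them therefore has square at least $\varepsilon^2G^4/4$. The impulse response entries fixed by unstoppability occur at times $t\le N$, and they contribute a further $J^\circ$ to the cost.

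(b) We use the conformal mapping argument familiar from gain margin problems [4]. By (5), $\varphi_s(1-s\varphi_0)=\varphi_0$, so $1-s\varphi_0$ has no zero in the disk for any $s\in[-\varepsilon,\varepsilon]$. Thus $\varepsilon\varphi_0$ omits the rays $(-\infty,-1]$ and $[1,\infty)$.

The map $z\mapsto2z/(1+z^2)$ takes the disk conformally onto the complement of these rays. Hence $\varepsilon\varphi_0=2\psi/(1+\psi^2)$ for an analytic self-map $\psi$ of the disk with $\psi(0)=0$. The leading term of $\psi$ is $\frac12\varepsilon G\lambda^N$, and Cauchy's estimate gives $\varepsilon G/2\le1$. ∎

It remains to make $G$ large while preserving (2). Set

$$\delta'=\delta+\delta^3,\qquad n=\left\lfloor\frac{(\Gamma-\delta^3)^2-1}{\delta'^2}\right\rfloor,\qquad \alpha_k=\sqrt{1+k\delta'^2}\quad(1\le k\le n),$$

and let $g=\alpha_1\cdots\alpha_{n-1}$. We have $1+n\delta'^2=\Gamma^2+O(\delta^2)$ and $\delta'^{-2}=\delta^{-2}+O(1)$. Comparing a monotone sum with its integral gives

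$$\log g^2=\sum_{k=1}^{n-1}\log(1+k\delta'^2)=h/\delta^2+O(1). \tag{6}$$

Take $N=n$, $a_k=\alpha_k$, $B=\alpha_ne_n$ and $\widehat\Theta=\Theta_0$. Then $G=g$ and $\|A_0\|,\|B\|\le\Gamma-\delta^3$.

To check the margin, put $\alpha_0=\xi_0=\xi_{n+1}=0$. For every $z\in\mathbb C$ and $\xi\in\mathbb C^n$, expanding the squares gives

$$\begin{aligned}
\|(zI-A_0^\top)\xi\|^2+|B^\top\xi|^2
&=\sum_{k=1}^{n+1}|z\xi_k-\alpha_{k-1}\xi_{k-1}|^2\\
&=\sum_{k=1}^n|\bar z\xi_k-\alpha_k\xi_{k+1}|^2+\sum_{k=1}^n(\alpha_k^2-\alpha_{k-1}^2)|\xi_k|^2\\
&\ge\delta'^2\|\xi\|^2 .
\end{aligned}\tag{7}$$

Consequently, every system within $\delta^3$ of $\widehat\Theta$ lies in $\mathcal C(\Gamma,\delta)$.

The input and the uncertain link both enter at node $n$, so the family is unstoppable by induction on $t$. Part (b) of the theorem follows from Lemma 2(b) and (6).

For part (a), write $x^{(k)}$ for the state at node $k$. On $\Theta_s$, the feedback $u=-sx^{(1)}/\alpha_n$ has closed-loop matrix $A_0$. The optimal cost of $\Theta_s$ therefore satisfies

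$$J_\star\le J^\circ+ns^2g^2 .$$

For $|s|\le\delta^3$ this is $O(\delta^{-4})g^2$. For the value of $s$ given by Lemma 2(a), and for small $\delta$,

$$J(\Theta_s,\mathcal K)-J_\star\ge\varepsilon^2g^2(g^2/4-n)\ge c\,\delta^4g^2\varepsilon^2J_\star .$$

Equation (6) finishes the proof. ∎

## 3 Main Results for the Linear Quadratic Gaussian Problem

Suppose now that the controller sees only $y_t=Cx_t+v_t$, where the $v_t\sim\mathcal N(0,I)$ are independent of each other and of $w$. As in [1], controllers are strictly causal, so $u_t$ depends on $y_0,\dots,y_{t-1}$. Write

$$\Theta=\begin{bmatrix}A&B\\C&0\end{bmatrix},$$

and let $\Phi$ map $(w,v)$ to $(x,u)$. All estimates and perturbations keep the zero block. Let $\mathcal C_2(\Gamma,\delta)$ consist of the systems for which both $(A,B)$ and $(A^\top,C^\top)$ belong to $\mathcal C(\Gamma,\delta)$.

Our formulation differs from [1] in two ways. We keep the cost $\|x_t\|^2+\|u_t\|^2$, whereas [1] penalizes the output. We also compute the Kalman gain from $\widehat\Theta$, whereas [1] assumes a separate estimate of it.

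**Theorem 3.** *Fix $\Gamma\ge1$. There is a number $E_2=\exp(2h/\delta^2+O(\omega))$, depending only on $\Gamma$ and $\delta$, with the following property. If $\Theta_\star\in\mathcal C_2(\Gamma,\delta)$, $\|\widehat\Theta-\Theta_\star\|\le\varepsilon$ and $E_2\varepsilon^2\le1$, then the certainty equivalent LQG controller exists, stabilizes $\Theta_\star$, and satisfies $\widehat J-J_\star\le E_2\varepsilon^2J_\star$.*

**Theorem 4.** *Fix $\Gamma>1$. There is a system $\widehat\Theta$ with at most $2\Gamma^2/\delta^2$ states such that every system within $\delta^3$ of it belongs to $\mathcal C_2(\Gamma,\delta)$. Moreover, for every strictly causal controller $\mathcal K$ and every $\varepsilon\in(0,\delta^3]$:*

*(a) some $\Theta_\star$ within $\varepsilon$ of $\widehat\Theta$ satisfies*

$$J(\Theta_\star,\mathcal K)-J_\star\ge c\,\delta^4e^{2h/\delta^2}\varepsilon^2J_\star;$$

*(b) if $\varepsilon\ge c^{-1}e^{-h/\delta^2}$, then some $\Theta_\star$ within $\varepsilon$ of $\widehat\Theta$ is not stabilized by $\mathcal K$.*

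The example has multiple inputs and outputs. It joins the chain of Section 2.3 to its mirror image. A disturbance grows by a factor $g$ before it reaches a sensor. By the time the controller can react, the disturbance is passing the last actuator, and it then grows by another factor $g$. This doubles the exponent. Both proofs are in Appendix B.

## 4 Dimension-Free Riccati Bounds

The upper bounds depend on two estimates. The first shows that, to leading order in the exponent, no system in the class is more expensive to control than our chain.

**Proposition 1.** *If $\Gamma\ge1$ and $(A,B)\in\mathcal C(\Gamma,\delta)$, then $\log\|P\|\le h/\delta^2+O(\omega)$.*

The leading term is sharp for $\Gamma>1$. In the chain of Section 2.3, the initial state $e_n$ produces a coordinate equal to $g$ whatever the inputs, so $\|P\|\ge g^2$.

The second estimate passes from the energy of the optimal response to its absolute sum without changing the exponent.

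**Proposition 2.** *Under the same assumptions, $\log\Psi(A,B)^2\le h/\delta^2+O(\omega)$.*

Both proofs follow a noiseless optimal trajectory $x_t=(A+BK)^tx_0$, $u_t=Kx_t$, and its costate $\pi_t=Px_t$. Equation (1) implies $K=-B^\top P(A+BK)$, and hence

$$\pi_t-A^\top\pi_{t+1}=x_t,\qquad B^\top\pi_{t+1}=-u_t,\qquad \sum_{t\ge j}(\|x_t\|^2+\|u_t\|^2)=x_j^\top Px_j. \tag{8}$$

### 4.1 Proof of Proposition 1

We average (2) against a Gaussian weight in the complex plane. Put

$$\kappa=\delta^2/2,\qquad \rho=1-\kappa,\qquad \eta=\delta^2(1-\delta),$$

so that $(\delta-\kappa)^2-\eta=\kappa^2$ and $\kappa\le\eta\le2\kappa$. For $k\in\mathbb Z$, define

$$\mu_k=\int_{\rho^2}^\infty t^ke^{-t/\eta}\,dt,\qquad r_k=\mu_{k+1}/\mu_k .$$

Integrating only over $[1,\infty)$ when $k\ge0$, and only over $[\rho^2,1]$ when $k<0$, gives

$$\mu_k\ge\kappa e^{-1/\eta}. \tag{9}$$

Integration by parts gives

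$$r_k=\eta(k+1)+\frac{\eta\rho^2e^{-\rho^2/\eta}}{\rho^{-2k}\mu_k}.$$

The denominator increases with $k$, since $t/\rho^2\ge1$ on the domain of integration. Therefore

$$r_k\ge\eta(k+1),\qquad r_k-r_{k-1}\le\eta. \tag{10}$$

**Lemma 3.** *If (2) holds, then every square-summable sequence $(\xi_k)_{k\in\mathbb Z}$ in $\mathbb R^n$ satisfies*

$$\kappa^2\sum_k\frac{\|\xi_k\|^2}{\mu_k}\le\sum_k\frac{\|\xi_{k+1}-A^\top\xi_k\|^2+\|B^\top\xi_k\|^2}{\mu_k}.$$

*Proof.* By (9), both sides are continuous on $\ell_2$, so we may assume finite support. Let $m$ be the measure on $\{|z|\ge\rho\}$ with density proportional to $e^{-|z|^2/\eta}$, normalized so that $\int|z|^{2k}dm=\mu_k$. Define

$$F(z)=\sum_k\bar z^{\,k}\,\xi_k/\mu_k .$$

Rotation invariance gives, for any real matrix $X$,

$$\int\|XF\|^2dm=\sum_k\frac{\|X\xi_k\|^2}{\mu_k},\qquad \int\|zF\|^2dm=\sum_kr_k\frac{\|\xi_k\|^2}{\mu_k},$$

$$\int\langle zF,A^\top F\rangle\,dm=\sum_k\frac{\langle\xi_{k+1},A^\top\xi_k\rangle}{\mu_k}.$$

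Since $\sum_k\|\xi_{k+1}\|^2/\mu_k=\sum_kr_{k-1}\|\xi_k\|^2/\mu_k$, these identities combine to

$$\int\|(zI-A^\top)F\|^2dm=\sum_k\frac{\|\xi_{k+1}-A^\top\xi_k\|^2}{\mu_k}+\sum_k(r_k-r_{k-1})\frac{\|\xi_k\|^2}{\mu_k}.$$

On $\{|z|\ge\rho\}$, inequality (2) holds with $\delta-\kappa$ in place of $\delta$. Apply it to $F(z)$ and integrate. By (10), the last sum above uses up at most $\eta$ of the coefficient $(\delta-\kappa)^2$, which leaves $\kappa^2$. ∎

Let $k_0=\lceil\Gamma^2/\eta\rceil$, and let $q$ be the least positive integer such that

$$\prod_{j=1}^q(1+j\eta/\Gamma^2)\ge(4\Gamma/\kappa)^2 .$$

For $q\le\Gamma^2/\eta$, the logarithm of this product is at least $\eta q^2/(4\Gamma^2)$. Hence $q=O(\delta^{-1}\sqrt{\log(1/\delta)})$. Put $M=k_0+q$.

We apply Lemma 3 to the reversed costate: $\xi_k=\pi_{M-k}$ for $k\le M$, and $\xi_k=0$ for $k>M$. Write $f_k=\|\xi_k\|/\sqrt{\mu_k}$, and let $W$ be the part of the right side of the lemma with $k<M$. By (8) and (9),

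$$W\le\kappa^{-1}e^{1/\eta}\,x_0^\top Px_0. \tag{11}$$

The term with $k=M$ is at most $2\Gamma^2f_M^2$, and later terms vanish. The lemma therefore yields

$$\kappa f_{k_0}\le\sqrt W+2\Gamma f_M. \tag{12}$$

For $k=k_0+j-1$ with $1\le j\le q$, equation (10) gives $r_k\ge\Gamma^2+j\eta\ge1$. Thus

$$f_{k+1}\le(1+j\eta/\Gamma^2)^{-1/2}f_k+\frac{\|\xi_{k+1}-A^\top\xi_k\|}{\sqrt{\mu_k}} .$$

Iterate this inequality, and then use the definition of $q$, Cauchy–Schwarz and (12):

$$f_M\le\frac{\kappa}{4\Gamma}f_{k_0}+\sqrt{qW}\le\tfrac14\sqrt W+\tfrac12f_M+\sqrt{qW}.$$

It follows that $f_M^2\le9qW$.

Now let $x_0$ be a unit eigenvector of $P$ for its largest eigenvalue. Then $f_M^2=\|P\|^2/\mu_M$, and (11) gives

$$\|P\|\le9q\kappa^{-1}e^{1/\eta}\mu_M .$$

We have $\mu_M\le\eta^{M+1}M!$ and $M!\le e\sqrt M(M/e)^M$. With $H(x)=x\log x-x+1$, we obtain

$$\|P\|\le50\,q\sqrt M\,\exp\big(H(\eta M)/\eta\big).$$

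Finally, $H(\Gamma^2)=h$ and $0\le\eta M-\Gamma^2\le\eta(q+1)$. On $[1,\infty)$ we have $H'(x)=\log x$ and $H''\le1$, so

$$\frac{H(\eta M)}\eta\le\frac h\eta+2(q+1)\log\Gamma+\frac{\eta(q+1)^2}2=\frac h{\delta^2}+O(\omega).$$

The last step uses $h=O(\Gamma-1)$ and $\log\Gamma\le\Gamma-1$. The prefactor $50q\sqrt M$ is polynomial in $1/\delta$. ∎

### 4.2 Proof of Proposition 2

We show that the transient, although it can be exponentially large, lasts only polynomially long. Let $p=\|P\|$, $\theta=\delta^2/(3\Gamma^2)$ and $\|x_0\|=1$. Define $\Lambda_j=\sum_{t\ge j}\|\pi_t\|^2$.

Apply (2) to $\sum_{t\ge j}\pi_tz^t$ and average over $|z|=1$. Parseval's identity, (8) and $P\succeq I$ give

$$\delta^2\Lambda_j\le x_j^\top Px_j+\|A^\top\pi_j\|^2+\|B^\top\pi_j\|^2\le3\Gamma^2\|\pi_j\|^2 .$$

Hence $\Lambda_0\le p^2/\theta$ and $\Lambda_{j+1}\le(1-\theta)\Lambda_j$. Consequently,

$$\|Z_tx_0\|^2\le x_t^\top Px_t\le\min\{p,\Lambda_t\}\le\min\{p,\ e^{-\theta t}p^2/\theta\}.$$

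Use the first bound for $t<\lceil\theta^{-1}\log(p/\theta)\rceil$ and the second afterwards. Summing over $t$,

$$\Psi(A,B)\le\sqrt p\;\theta^{-1}\big(5+\log(p/\theta)\big).$$

By Proposition 1, $\log p=O(\delta^{-2})$, so the factor multiplying $\sqrt p$ is polynomial in $1/\delta$. Applying Proposition 1 to $\sqrt p$ proves the claim. ∎

## 5 Related Work

Dean et al. [5] obtained a suboptimality bound linear in the model error through robust synthesis, and Mania et al. [1] obtained the quadratic rate for certainty equivalence. Simchowitz and Foster [6] removed the controllability assumption. They bound the gap by $142\|P\|^8$ times the squared Frobenius error, for errors of order at most $\|P\|^{-5}$. Fujinami et al. [7] compare the data requirements of nominal, robust and randomized synthesis. These bounds take closed-loop quantities as given. Even with Proposition 1, the result of [6] would give a radius with exponent $5h$, whereas the correct exponent is $h/2$.

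The closest results concern the hardness of learning. Tsiamis and Pappas [8] bound the inverse controllability Gramian in terms of the distance to uncontrollability, with an exponent proportional to the controllability index. They also show that identification with degenerate noise can require $e^{\Omega(n)}$ samples at distance of order $1/n$. Tsiamis et al. [9] prove upper and lower bounds for stabilization and regret that are exponential in the controllability index. Zeng et al. [10] prove an exponential lower bound for stabilization with isotropic noise. Corollary 1(b) follows the method of [9, 10], which is to exhibit two nearly indistinguishable systems with no common stabilizing gain.

The main stabilization examples in [9, 10] are exponentially close to unstabilizable systems, so the resulting lower bounds are only polynomial in $1/\delta$. Our example has margin of order $n^{-1/2}$, and its exponent is matched by an upper bound for the whole class.

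The distance to uncontrollability is classical [2], and Boley and Lu [11] relate it to controllability matrices and Gramians. Identity (7) is the familiar commutator identity for a shift with increasing weights. Lemma 3 adapts the corresponding computation in Bargmann's space [12] to the exterior of a disk, in the spirit of Carleman estimates.

Passing from (2) to a stable closed loop is also a matrix corona problem. The dimension-free corona estimates of Treil and Wick [13], based on curvature, suggested the scale $1/\delta^2$ to us, although our proofs do not use them. We are not aware of an earlier determination of the exponents $h$ and $2h$.

## 6 Conclusion

A norm bound and a margin $\delta$ from unstabilizability give a dimension-free guarantee on the relative suboptimality of certainty equivalence. When the norm bound exceeds one, the worst-case accuracy required is exponential in $1/\delta^2$, and no linear time-invariant design improves the exponent. With the same margin for detectability, partial observation doubles it.

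Three questions remain open here. Our upper and lower bounds on the logarithms differ by $O(\delta^{-1}\sqrt{\log(1/\delta)})$, so the second-order term is undetermined. Our examples use on the order of $\delta^{-2}$ states, and we have not found the sharp exponent in smaller dimensions. Finally, Theorem 3 uses a state cost, and we do not know the exponent for the output cost of [1].

## References

1. H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019. arXiv:1902.07826.
2. R. Eising. Between controllable and uncontrollable. *Systems & Control Letters* 4, 1984.
3. K. Zhou, J. C. Doyle, K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
4. A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control* 32, 1980.
5. S. Dean, H. Mania, N. Matni, B. Recht, S. Tu. On the sample complexity of the linear quadratic regulator. arXiv:1710.01688.
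6. M. Simchowitz, D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020. arXiv:2001.09576.
7. T. Fujinami, B. D. Lee, N. Matni, G. J. Pappas. Domain randomization is sample efficient for linear quadratic control. arXiv:2502.12310.
8. A. Tsiamis, G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120.
9. A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas. Learning to control linear systems can be hard. *COLT*, 2022. arXiv:2205.14035.
10. X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier. On the hardness of learning to stabilize linear systems. arXiv:2311.11151.
11. D. Boley, W.-S. Lu. Measuring how far a controllable system is from an uncontrollable one. *IEEE Transactions on Automatic Control* 31, 1986.
12. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics* 14, 1961.
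13. S. Treil, B. D. Wick. Analytic projections, the corona problem and geometry of holomorphic vector bundles. *Journal of the American Mathematical Society* 22, 2009.
14. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

## A Proof of Corollary 1

**(a)** We use the following bounds from [14, Theorem II.13]. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events

$$\sigma_{\max}>\sqrt a+\sqrt b+\tau,\qquad \sigma_{\min}<\sqrt a-\sqrt b-\tau$$

has probability at most $e^{-\tau^2/2}$.

Put $k=n+d$ and regress $x_2$ on $(x_1,u_1)$. The design matrix $X\in\mathbb R^{T\times k}$ and the noise matrix $Y\in\mathbb R^{T\times n}$ are independent standard Gaussian matrices. Let $U$ be an orthonormal basis for the range of $X$. The estimation error is at most $\|U^\top Y\|/\sigma_{\min}(X)$, and $U^\top Y$ is a $k\times n$ standard Gaussian matrix. Taking $\tau=3$, with probability at least $0.95$ the error is at most

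$$\frac{5\sqrt k}{\sqrt T-4\sqrt k}\le10\sqrt{k/T}\le\sqrt{\zeta/E_1}.$$

Theorem 1 now applies.

**(b)** Use the chain of Section 2.3 with $s=\delta^3/2$, and put $\varepsilon=2\Gamma/(sg)$. Consider the two systems $(A_s,b_ie_n)$, where $b_1=\alpha_n$ and $b_2=\alpha_n+\varepsilon$. For small $\delta$ we have $\varepsilon\le\delta^3/2$, so both lie in $\mathcal C(\Gamma,\delta)$.

For a static gain $K$ with first entry $K_1$, expansion along the first column gives

$$|\det(A_s+b_ie_nK)|=g\,|s+b_iK_1|.$$

If $K$ stabilized both systems, both determinants would be less than one in absolute value. Then

$$s\varepsilon=b_2(s+b_1K_1)-b_1(s+b_2K_1)<2\Gamma/g,$$

contrary to the choice of $\varepsilon$.

The two success events are therefore disjoint, so the two laws of the experiment have total variation distance at least $1/3$. By the chain rule, their Kullback–Leibler divergence is $\frac12\varepsilon^2\,\mathbb E\sum_tu_t^2\le\varepsilon^2T/2$. Pinsker's inequality gives

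$$T\ge\frac4{9\varepsilon^2}=\frac{s^2g^2}{9\Gamma^2},$$

and (6) completes the proof. ∎

## B Proofs for LQG

### B.1 Proof of Theorem 3

The proof of Lemma 1 uses only the Youla parametrization, small gain and (3), so it applies to LQG unchanged. If $\varepsilon\le\delta^2$, then $\widehat\Theta\in\mathcal C_2(\Gamma+\delta^2,\delta-\delta^2)$. In particular, its LQG controller exists. It remains to bound $\|\widehat\Phi\|_\infty$. We drop the hats on the matrices of $\widehat\Theta$.

Let $K$ and $K_f$ be the gains (1) for $(A,B)$ and $(A^\top,C^\top)$. The Kalman predictor has gain $-K_f^\top$. In terms of its estimation error $\tilde x$, the optimal closed loop is

$$\tilde x_{t+1}=(A+K_f^\top C)\tilde x_t+w_t+K_f^\top v_t,$$

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=Kx_t-K\tilde x_t .$$

The impulse response from $(w,v)$ to $\tilde x$ consists of the transposes of the matrices $Z_t$ for $(A^\top,C^\top)$. Its $\ell_2$ gain is therefore at most $S$, the constant in (4).

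By linearity, $(x,u)$ is the sum of its response to $w$ and its response to $\tilde x$. The first has gain at most $S$. For the second, $x_0=0$ and $w=0$, and completing the square with (1) gives

$$\sum_t(\|x_t\|^2+\|u_t\|^2)=\sum_t\tilde x_t^\top K^\top(I+B^\top PB)K\,\tilde x_t .$$

Moreover,

$$K^\top(I+B^\top PB)K=A^\top PA+I-P\preceq\|A\|^2S^2I.$$

Thus $\|\widehat\Phi\|_\infty\le S+(\Gamma+\delta^2)S^2\le3\Gamma S^2$. By (4), we can choose $E_2=\exp(2h/\delta^2+O(\omega))$ at least as large as $\max\{576\Gamma^2S^4,\delta^{-4}\}$. Lemma 1 finishes the proof. ∎

### B.2 Proof of Theorem 4

Keep $n,\delta',\alpha_k$ and $g$ from Section 2.3, with $\delta$ small enough that $n\ge2$. Take a chain with $N=2n$ and

$$a_k=a_{2n-k}=\alpha_k\qquad(1\le k\le n).$$

Then $G=\alpha_ng^2$, so $\log G^2=2h/\delta^2+O(1)$. Let $\Pi$ reverse the order of the $2n$ coordinates, and set

$$B=[\,\alpha_ne_n\ \ \delta'e_{n+1}\ \cdots\ \delta'e_{2n}\,],\qquad C=B^\top\Pi,\qquad\widehat\Theta=\Theta_0.$$

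The actuators are at nodes $n,\dots,2n$, and the sensors are at nodes $1,\dots,n+1$.

**Margins.** The matrices $A_0,B,C$ have norm at most $\Gamma-\delta^3$. By (7), the first $n$ coordinates of $(zI-A_0^\top)\xi$ and the first coordinate of $B^\top\xi$ contribute at least $\delta'^2\sum_{k\le n}|\xi_k|^2$ to the left side of (2). The other coordinates of $B^\top\xi$ contribute $\delta'^2\sum_{k>n}|\xi_k|^2$. So $(A_0,B)$ has margin at least $\delta'$. The same holds for $(A_0^\top,C^\top)=(\Pi A_0\Pi,\Pi B)$. Hence every system within $\delta^3$ of $\widehat\Theta$ lies in $\mathcal C_2(\Gamma,\delta)$.

**Unstoppability.** Apply $w_0=e_j$, so that $x_0=0$ and $x_1=e_j$. Suppose the required agreement holds up to time $t<j$. We must check coordinates $1,\dots,j-t$ of $x_{t+1}$. The uncertain link enters at node $N$ and does not affect them. There are two cases.

- If $j-t<n$, no actuator acts on these coordinates.
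- If $j-t\ge n$, then $x_0,\dots,x_{t-1}$ vanish on nodes $1,\dots,n+1$. Hence $y_0=\dots=y_{t-1}=0$, and strict causality gives $u_t=0$.

In both cases these coordinates equal those of $A_0x_t$, which completes the induction. Lemma 2(b) now proves part (b).

**Optimal cost.** Let $0\le s\le\delta^3$, and let $v'_t$ be the noise in the sensor at node $2$. At time $t$ a strictly causal controller can form

$$\chi_t=\alpha_1\big(x^{(2)}_{t-1}+v'_{t-1}/\delta'\big).$$

This predicts $x_t^{(1)}$ with error

$$\varsigma_t=x_t^{(1)}-\chi_t=w_{t-1}^{(1)}-\alpha_1v'_{t-1}/\delta',$$

whose variance is $\sigma^2=1+\alpha_1^2/\delta'^2=O(\delta^{-2})$.

Set the input at node $N$ to $-s\chi_t/\delta'$, and set the other inputs to zero. On $\Theta_s$ this gives

$$x_{t+1}=A_0x_t+w_t+s\varsigma_te_N.$$

The closed loop is nilpotent in the coordinates $(x,\varsigma)$, so it is stable. The direct response to an impulse in $w^{(1)}$ ends before its response through $\varsigma$ begins. There is thus no cross term, and in stationarity

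$$\mathbb E\|x\|^2\le J^\circ+s^2\sigma^2NG^2,\qquad \mathbb E\|u\|^2\le\frac{2s^2}{\delta'^2}\big(\mathbb E\|x\|^2+\sigma^2\big).$$

Since $N=O(\delta^{-2})$ and $J^\circ\le N^2G^2$, the optimal cost of $\Theta_s$ satisfies

$$J_\star\le J^\circ+O(\delta^{-6})s^2G^2=O(\delta^{-4})G^2.$$

For the value of $s$ given by Lemma 2(a), and for small $\delta$, we conclude that

$$J(\Theta_s,\mathcal K)-J_\star\ge\varepsilon^2G^2\big(G^2/4-O(\delta^{-6})\big)\ge c\,\delta^4G^2\varepsilon^2J_\star .$$

Since $\log G^2=2h/\delta^2+O(1)$, this proves part (a). ∎
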